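\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{thmtools,thm-restate}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LD}{\mathcal{L}^{\mathrm{DCL}}}
\newcommand{\LN}{\mathcal{L}^{\mathrm{NSCL}}}
\newcommand{\Ls}{\mathcal{L}^{*}}

\title{One View per Class is Enough to Prove \\ Collapse in Negatives-Only Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luthra, Yang and Galanti relate self-supervised contrastive learning to supervised learning through two theorems. The first says that the decoupled contrastive loss (DCL) is uniformly close to the negatives-only supervised contrastive loss (NSCL). The second says that the minimizers of the NSCL loss collapse every class to a vertex of a regular simplex. We give short, self-contained proofs of both at full strength.

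Our main simplification concerns the second theorem. We select one view from each class and show that the excess loss controls the mean squared length of the sum of their embeddings. At a minimizer every such sum is zero, so exchanging a single view shows that its whole class has one embedding. The proof needs no relaxation, no class means, and no separate treatment of augmentations.

For the first theorem, we reduce the original counting argument to a single display, and we then find the optimal bound for balanced data. We also obtain a sharp variance bound for approximate minimizers.
\end{abstract}

\section{Introduction}

Contrastive learning (CL) trains an encoder to match augmented views of one sample and to separate views of different samples~\cite{oord,simclr}. It uses no labels, yet its features often reflect the classes in the data.

Luthra, Yang and Galanti~\cite{lyg} study this effect by comparing the decoupled contrastive loss (DCL)~\cite{dcl} with a supervised loss, NSCL, whose negatives come only from other classes. Their Thm.~1 bounds the difference between the losses by $\mathcal{O}(1/C)$ for $C$ balanced classes. Their Thm.~2 shows that NSCL minimizers exhibit neural collapse~\cite{papyan}. The first proof is an elementary count. The second takes several pages: it relaxes the sphere to the ball, collapses augmentations by a perturbation argument, and then analyzes a chain of inequalities for the class means. We therefore ask:

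\begin{tcolorbox}[colback=blue!5!white, colframe=blue!10!black, arc=1pt]
\centering
\textbf{\em Can augmentation collapse, within-class collapse and the simplex structure all be read from one inequality on the embeddings themselves?}
\end{tcolorbox}

{\bf Contributions.\enspace} We show that they can. Our two theorems are numbered as in~\cite{lyg}.

\begin{itemize}[leftmargin=10pt]
\item {\bf A direct proof of the structure of NSCL minimizers:} We prove Thm.~\ref{thm:min} with one use of the AM--GM inequality and one expansion of a square. The vanishing of that square gives both kinds of collapse and the centering of the classes at once. The same inequality controls approximate minimizers with the best possible constant (Cor.~\ref{cor:stable}).

\item {\bf The DCL--NSCL gap and its optimal bound:} We prove Thm.~\ref{thm:gap} in one display. This is the counting idea of~\cite{lyg} without its auxiliary third loss, and we claim no new idea for it. In Prop.~\ref{prop:sharp} we go further and determine the largest possible gap on balanced data.
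\end{itemize}

\section{Related Work}\label{sec:related}

{\bf Same-class negatives in CL.\enspace} The effect of negatives that share the class of the anchor was analyzed by Arora et al.~\cite{arora}, and Chuang et al.~\cite{chuang} designed a loss that corrects for it. The uniform comparison of DCL and NSCL considered here is due to~\cite{lyg}.

{\bf Neural collapse for contrastive losses.\enspace} Collapse is usually proved in the unconstrained features model~\cite{mixon,fang}. Jensen's inequality, followed by the expansion of a squared sum, is a standard route to the simplex~\cite{graf,lu}. Recent treatments of imbalanced classes~\cite{nguyen} and of prototype losses~\cite{koromilas} also pass through a bound at the level of classes. Wang et al.~\cite{wang} prove approximate collapse for near-minimizers of a different supervised loss induced by InfoNCE.

{\bf The closest proofs.\enspace} The shortest earlier argument we know is that of Jiang et al.~\cite[Thm.~2]{jiang}. It is stated for sampled negatives and general convex losses, and it adapts to NSCL. They bound the positive similarity by $1$, apply Jensen's inequality, pass to class means, complete a square, and bound the norm of each mean by $1$. Collapse comes from the equality case of this last bound. We share their first two steps and the use of a square. We do not need the class means, the bound on their norms, or its equality case.

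The idea of drawing a random representative of a class comes from Awasthi, Dikkala and Kamath~\cite{awasthi}. They replace a class by its representative, prove that the expected loss does not increase, and repeat this class by class. A second argument then identifies the simplex among the collapsed configurations. We instead expand the square directly on the representatives, before any collapse is known. The embedding is never modified, and the first stage of their proof is not needed.

\section{Theoretical Analysis}\label{sec:theory}

We first compare the two losses and then describe the minimizers of the supervised one. Complete proofs are in Appendices~\ref{app:gap}--\ref{app:min}. The proofs of the two theorems use nothing beyond the setup below and the AM--GM inequality.

{\bf Setup.\enspace} Let $S=\{(x_i,y_i)\}_{i=1}^N\subset\mathcal{X}\times[C]$ have $C\ge2$ nonempty classes, each of size at most $n_{\max}<N$. We call $S$ {\em balanced} if each class has $n=N/C$ samples. Fix augmentations $\alpha_1,\dots,\alpha_K$. A {\em view} is a pair $a=(i,l)\in[N]\times[K]$, and its label is $y_a=y_i$. An encoder $f:\mathcal{X}\to\R^d$ assigns to it the vector $z_i^l=f(\alpha_l(x_i))$, which must be nonzero for cosine similarity to be defined. Put $u_a=z_i^l/\|z_i^l\|$, so that the cosine similarity of views $a$ and $b$ is $\ip{u_a}{u_b}$.

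The {\em negatives} of an anchor $a=(i,l)$ are the views with a different label. Define
\[
Z_a=\sum_{b:\,y_b\ne y_a}\e^{\ip{u_a}{u_b}},
\qquad
W_a=\sum_{b=(j,l'):\ y_j=y_i,\ j\ne i}\e^{\ip{u_a}{u_b}}.
\]
In expectations, $a$ is a uniformly random view. Given $a$, the view $a^+$ is uniform among the $K$ views of the same sample, and $b$ is uniform among the negatives of $a$. The two losses of~\cite{lyg} are then
\begin{equation}\label{eq:losses}
\LD(f)=\E\big[\log(Z_a+W_a)-\ip{u_a}{u_{a^+}}\big],
\qquad
\LN(f)=\E\big[\log Z_a-\ip{u_a}{u_{a^+}}\big].
\end{equation}

\subsection{Bounding the Gap Between DCL and NSCL}

The losses differ only through $W_a$, which has few terms compared with $Z_a$ when each class is a small part of the data.

\begin{restatable}{theorem}{gapthm}\label{thm:gap}
For every dataset $S$ as in the setup and every encoder $f$,
\[
0~\le~\LD(f)-\LN(f)~\le~\log\Big(1+\frac{n_{\max}\e^2}{N-n_{\max}}\Big)~\le~\frac{n_{\max}\e^2}{N-n_{\max}}.
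\]
When $S$ is balanced and $n_{\max}=N/C$, the last expression equals $\e^2/(C-1)$.
\end{restatable}

The factor $\e^2$ allows every negative to be antipodal to its anchor. With three or more classes, this cannot hold for all anchors at once. On balanced data the exact worst case is as follows.

\begin{restatable}{proposition}{sharpprop}\label{prop:sharp}
If $S$ is balanced, then every encoder $f$ satisfies
\[
\LD(f)-\LN(f)~\le~\log\Big(1+\frac{n-1}{N-n}\,\e^{C/(C-1)}\Big).
\]
Equality holds if the classes are collapsed to unit vectors with pairwise inner products $-\frac1{C-1}$.
\end{restatable}

Thus, as $C$ grows, the optimal factor tends to $\e$. By the next theorem, the largest gap occurs at the NSCL minimizers.

\subsection{Characterizing the Minimizers of $\LN$}

We follow two conventions of~\cite{lyg}. First, minimization is in the unconstrained features model, where the embeddings of the $NK$ views are free variables. Second, the conclusions refer to the normalized embeddings, as in the proof given there. This reading is forced, since multiplying any $z_i^l$ by a positive number does not change the loss. For balanced $S$, each anchor has $M=K(N-n)$ negatives, and we set
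\[
\Ls=\log M-\frac{C}{C-1}.
\]

\begin{restatable}{theorem}{minthm}\label{thm:min}
Suppose that $S$ is balanced and $d\ge C-1$. The minimum of $\LN$ is $\Ls$, and $f$ attains it if and only if the following hold:
\begin{enumerate}[leftmargin=15pt,itemsep=2pt,topsep=2pt]
\item {\bf Augmentation collapse:} $u_{(i,l)}=u_{(i,l')}$ for all $i\in[N]$ and $l,l'\in[K]$.
\item {\bf Within-class collapse:} there are unit vectors $\mu_1,\dots,\mu_C$ with $u_a=\mu_{y_a}$ for every view $a$.
\item {\bf Simplex equiangular tight frame:} $\sum_c\mu_c=0$, and $\ip{\mu_c}{\mu_{c'}}=-\frac1{C-1}$ whenever $c\ne c'$.
\end{enumerate}
\end{restatable}

The proof draws one view $a_c$ from each class $c$, uniformly and independently, and shows that in every dimension
\begin{equation}\label{eq:key}
\LN(f)~\ge~\Ls+\frac{\E\|u_{a_1}+\dots+u_{a_C}\|^2}{C(C-1)}.
\end{equation}
This explains why classes collapse although NSCL has no term attracting different samples of a class. At a minimizer, every view of a class must cancel the same sum of $C-1$ vectors from the other classes.

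Inequality~\eqref{eq:key} is also informative away from the minimum. For an arbitrary encoder, write $\mu_c=\E[u_{a_c}]$ and $\sigma_c^2=\E\|u_{a_c}-\mu_c\|^2$ for the mean and variance of class $c$.

\begin{restatable}{corollary}{stablecor}\label{cor:stable}
If $S$ is balanced, then every encoder $f$ satisfies
\[
\frac1C\sum_{c=1}^C\sigma_c^2~\le~(C-1)\big(\LN(f)-\Ls\big).
\]
If $d\ge N-1$, both sides equal $\frac{N-C}{N-1}$ at every global minimizer of $\LD$.
\end{restatable}

The second statement shows that the constant $C-1$ cannot be lowered in general. It also marks a limit on combining the two theorems. In high dimension, a DCL minimizer is within $\frac1{C-1}$ of the optimal NSCL value, while its within-class variance is close to $1$ for large $n$.

\section{Discussion, Limitations, and Future Work}

Both theorems of~\cite{lyg} now have proofs of a few lines. The gain differs between them. For Thm.~\ref{thm:gap}, the original argument was already elementary, and we have only shortened it. For Thm.~\ref{thm:min}, exchanging one view replaces the relaxation, the perturbation argument and the analysis of class means. Relative to~\cite{jiang}, the saving is the last of these.

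Thm.~\ref{thm:min} keeps the original hypotheses of balanced classes, free features and $d\ge C-1$. We work at unit temperature, as in the definitions of~\cite{lyg}, and the proof of Prop.~\ref{prop:sharp} depends on this choice. We leave open the largest gap at low temperature and for unequal class sizes. The few-shot and mini-batch bounds of~\cite{lyg} are separate results that we do not treat.

\appendix

\section{Proof of Thm.~\ref{thm:gap}}\label{app:gap}

\gapthm*

\begin{proof}
The sum $W_a$ has at most $Kn_{\max}$ terms, the sum $Z_a$ has at least $K(N-n_{\max})$ terms, and all terms lie in $[\e^{-1},\e]$. By~\eqref{eq:losses} and $\log(1+t)\le t$,
\[
0~\le~\LD(f)-\LN(f)~=~\E\log\Big(1+\frac{W_a}{Z_a}\Big)
~\le~\log\Big(1+\frac{n_{\max}\e^2}{N-n_{\max}}\Big)
~\le~\frac{n_{\max}\e^2}{N-n_{\max}}.\qedhere
\]
\end{proof}

\section{Proof of Prop.~\ref{prop:sharp}}\label{app:sharp}

This refinement is not used in either theorem. It relies on Hoeffding's lemma~\cite{hoeffding}: if a random variable $X$ takes values in $[-r,r]$, then $\E[\e^{\lambda X}]\le\exp(\lambda\E[X]+\lambda^2r^2/2)$ for all $\lambda\in\R$.

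\sharpprop*

\begin{proof}
Let $\mu_c$ be the mean of the vectors $u_a$ in class $c$, let $\mu=\frac1C\sum_c\mu_c$, and put $\beta=\frac{C}{C-1}\in(1,2]$. The negatives of $a$ have mean $(C\mu-\mu_{y_a})/(C-1)$, and $\ip{u_a}{\mu_{y_a}}\le1$. The AM--GM inequality therefore gives
\[
Z_a~\ge~K(N-n)\exp\Big(\beta\ip{u_a}{\mu}-\frac1{C-1}\Big).
\]
Since $W_a\le K(n-1)\e$ and the logarithm is concave,
\[
\LD(f)-\LN(f)~\le~\log\Big(1+\E\frac{W_a}{Z_a}\Big)
~\le~\log\Big(1+\frac{n-1}{N-n}\,\e^{\beta}\,\E\big[\e^{-\beta\ip{u_a}{\mu}}\big]\Big).
\]
The variable $\ip{u_a}{\mu}$ lies in $[-\|\mu\|,\|\mu\|]$ and has mean $\|\mu\|^2$. By Hoeffding's lemma and $0<\beta\le2$,
\[
\E\big[\e^{-\beta\ip{u_a}{\mu}}\big]~\le~\exp\big((\beta^2/2-\beta)\|\mu\|^2\big)~\le~1,
\]
which proves the bound. In the stated configuration, $W_a=K(n-1)\e$ and $Z_a=K(N-n)\e^{-1/(C-1)}$ for every $a$, so equality holds.
\end{proof}

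\section{Proof of Thm.~\ref{thm:min}}\label{app:min}

\minthm*

\begin{proof}
{\bf The lower bound.\enspace} Draw a view $a_c$ from each class $c$, uniformly and independently, and let $s=u_{a_1}+\dots+u_{a_C}$. Since $S$ is balanced, the anchor--negative pair $(a,b)$ is distributed as $(a_c,a_{c'})$ for a uniformly random ordered pair $c\ne c'$. Expanding the square gives
\[
\E\|s\|^2=C+C(C-1)\,\E\ip{u_a}{u_b}.
\]
Apply the AM--GM inequality to the $M$ terms of each $Z_a$, and use $\ip{u_a}{u_{a^+}}\le1$. This yields~\eqref{eq:key}:
\[
\LN(f)~\ge~\log M+\E\ip{u_a}{u_b}-1~=~\Ls+\frac{\E\|s\|^2}{C(C-1)}.
\]

\noindent{\bf Attainment.\enspace} Under properties 1--3 we have $\ip{u_a}{u_{a^+}}=1$ and $Z_a=M\e^{-1/(C-1)}$, so the loss is $\Ls$. Such a configuration exists for $d\ge C-1$. Indeed, with $e_c$ the standard basis of $\R^C$, take $\mu_c=\sqrt{C/(C-1)}\,(e_c-\frac1C\mathbf{1})$ in the $(C-1)$-dimensional space $\mathbf{1}^{\perp}$.

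\medskip
\noindent{\bf Collapse and simplex structure.\enspace} Let $f$ be a minimizer. All expectations above are finite averages with positive weights. Hence $s=0$ for {\em every} choice of $a_1,\dots,a_C$, and AM--GM is tight for every anchor.

Exchange $a_c$ for any other view of class $c$, keeping the remaining views fixed. The sum is zero before and after, so the two views have the same embedding. Thus all views of class $c$ share one unit vector $\mu_c$, and $\sum_c\mu_c=s=0$. This gives properties 1 and 2.

Tightness of AM--GM means that $\ip{\mu_c}{\mu_{c'}}$ takes a single value $t_c$ over all $c'\ne c$. Then $0=\ip{\mu_c}{s}=1+(C-1)t_c$, which gives property 3.
\end{proof}

\stablecor*

\begin{proof}
By independence, $\E\|s\|^2=\sum_c\sigma_c^2+\|\sum_c\mu_c\|^2$. The inequality now follows from~\eqref{eq:key}, whose proof did not restrict $d$.

DCL is the NSCL loss for the labeling in which each sample is its own class. For $d\ge N-1$, Thm.~\ref{thm:min} therefore shows that at a DCL minimizer the embeddings have mean zero, positive pairs have similarity $1$, and views of distinct samples have similarity $-\frac1{N-1}$. Returning to the original labels, we obtain $\sum_c\mu_c=0$ and
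\[
\frac1C\sum_c\sigma_c^2=\frac{\E\|s\|^2}{C}=1-\frac{C-1}{N-1},
\qquad
\LN(f)-\Ls=\frac1{C-1}-\frac1{N-1}.
\]
Both sides of the inequality thus equal $\frac{N-C}{N-1}$.
\end{proof}

\end{document}
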